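\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumptions}[theorem]{Assumptions}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ud}{u^\dagger}
\newcommand{\dee}{\mathrm{d}}

\title{Mixed Gaussian noise in Bayesian inversion:\\
A short pathwise proof of the consistency of MAP estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dunlop's consistency theorem concerns Bayesian inverse problems with a Gaussian
prior whose data carry both additive and multiplicative Gaussian noise. It
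asserts that, as the noise vanishes, the MAP estimators almost surely have a
weakly convergent subsequence, and that all such limits reproduce the noise-free
data. We derive the theorem from a single pathwise inequality, assuming only
continuity of the forward map. The proof takes no expectations of the estimators
and needs no upper bound on the state-dependent covariance. We also settle the
quantifiers in the statement: the limit can be chosen independently of the noise
when each estimator is a measurable function of its own observation, whereas a
polynomial example shows that the subsequence must be allowed to depend on the
noise.
\end{abstract}

\noindent\textbf{Key words.} MAP estimation, small noise limit, mixed noise,
Tikhonov regularization.

\section{Introduction}

Let $\G$ be a map from a separable Banach space $X$ to $Y=\R^d$, and suppose that
a state $\ud\in X$ is to be recovered from a measurement
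\begin{equation}\label{eq:data}
y_n=\Big(\mathbf 1+\frac1n\eta^m_n\Big)\G(\ud)+\frac1n\eta^a_n .
\end{equation}
Vectors are multiplied componentwise, and $\eta^m_n$, $\eta^a_n$ are centred
Gaussian vectors representing relative and absolute errors. Under a Gaussian
prior, a maximum a posteriori (MAP) estimator $u_n$ minimizes a penalized least
squares functional whose weights depend on the unknown. Since $\G$ need not be
injective, the natural form of consistency is that $(u_n)$ has cluster points and
that all of them solve $\G(u)=\G(\ud)$. This is the main theorem of Dunlop
\cite[Theorem~4.4]{Dunlop}.

For purely additive noise the corresponding statement is due to Dashti, Law,
Stuart and Voss \cite[Theorem~4.4]{DLSV}. Lambley \cite[Theorem~5.2]{Lambley}
follows their proof to treat continuous forward maps, and there are related
results for Besov \cite{ABDH} and uniform \cite{CHKP} priors. The only proof we
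know of for the mixed model is that of \cite{Dunlop}, which also follows
\cite{DLSV}. It expands the misfit, absorbs a cross term, bounds moments of
$u_n$, and imports from \cite{DLSV} a subsequence along which the means converge
weakly. An eigenvalue lemma and an argument by contradiction are then used to
remove the state-dependent weights.

Deterministic regularization theory has a shorter route to results of this kind:
compare the minimizer with an exact solution, and use weak compactness. This
argument goes back at least to Seidman and Vogel \cite{SV} and Engl, Kunisch and
Neubauer \cite{EKN}, and it is applied to MAP estimators with fixed data in
\cite[Section~3.3]{CHOS}. Gerth, Hofinger and Ramlau \cite{GHR} transfer
deterministic convergence theorems to random noise, obtaining convergence in
probability. They also point out, with reference to examples of Hofinger, that
subsequences chosen for different realizations of the noise may be unrelated
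\cite[Section~3.1]{GHR}.

In this article we run the deterministic argument on each realization of
\eqref{eq:data}. Its usual hypothesis, that the ratio of the squared noise level
to the regularization parameter tends to zero, fails here: the ratios form a
sequence of independent $\chi^2$ variables, which is almost surely unbounded.
However, a finite lower limit is all that is needed, and Fatou's lemma supplies
one. Selecting a random subsequence from a finite lower limit is a familiar
device in probability; see for example \cite{KS}. By applying compactness before
examining the misfit, we make the weights converge, so that they never have to be
estimated from above.

\subsection{Our contributions}
\begin{itemize}
\item We give a short proof of \cite[Theorem~4.4]{Dunlop}, under weaker
hypotheses (Theorem~\ref{thm:main}). The only fact about the prior that it uses is
the compact embedding of the Cameron--Martin space, which \cite{Dunlop} also
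uses.
\item The statement in \cite{Dunlop} does not say whether the limit and the
subsequence may depend on the noise. We show that the limit can be taken
non-random if $u_n$ is a measurable function of $y_n$
(Proposition~\ref{prop:fixed}). With a non-random subsequence the statement is
false (Proposition~\ref{prop:counter}).
\end{itemize}

\section{The Bayesian setting}

We write $|\cdot|$ for the Euclidean norm on $Y$, and $|z|_A^2=z^*A^{-1}z$ for a
positive definite matrix $A$. The following assumptions are in force throughout.

\begin{assumptions}\label{ass}\leavevmode
\begin{enumerate}[(i)]
\item The forward map $\G:X\to Y$ is continuous.
\item The vectors $\eta^a_n\sim N(0,\Gamma^a)$ and $\eta^m_n\sim N(0,\Gamma^m)$,
$n\in\mathbb N$, are independent. The matrix $\Gamma^a$ is positive definite and
$\Gamma^m$ is positive semi-definite.
\item The prior $\mu_0$ is a centred Gaussian measure on $X$, with
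Cameron--Martin space $(E,\|\cdot\|_E)$.
\end{enumerate}
\end{assumptions}

These hold in the setting of \cite{Dunlop}, where $\G$ is polynomially bounded
and Lipschitz on bounded sets, and $\Gamma^m$ is positive definite. The choice
$\Gamma^m=0$ gives the additive model.

Recall that $E$ is a Hilbert space whose closed balls are compact subsets of $X$
\cite[Corollary~3.2.4]{Bogachev}. In particular, a sequence that converges weakly
in $E$ converges to the same limit in the norm of $X$.

With $G(u)=\mathrm{diag}(\G_1(u),\dots,\G_d(u))$, the vector
$\eta^m_n\G(u)+\eta^a_n$ has covariance
\[
\Gamma(u)=\Gamma^a+G(u)\Gamma^mG(u).
\]
This matrix is continuous in $u\in X$. Since $\Gamma(u)-\Gamma^a$ is positive
semi-definite, $\Gamma(u)$ is positive definite and
\begin{equation}\label{eq:det}
\det\Gamma(u)\ge\det\Gamma^a>0\qquad\text{for all }u\in X.
\end{equation}
The posterior distribution given $y_n$ has density
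\[
\frac{\dee\mu^{y_n}}{\dee\mu_0}(u)\propto
\exp\Big(-\frac{n^2}{2}|\G(u)-y_n|^2_{\Gamma(u)}-\frac12\log\det\Gamma(u)\Big),
\]
and the associated functional $J_n:E\to\R$, scaled as in \cite{Dunlop}, is
\begin{equation}\label{eq:J}
J_n(u)=\frac1{n^2}\|u\|_E^2+|\G(u)-y_n|^2_{\Gamma(u)}
+\frac1{n^2}\log\det\Gamma(u).
\end{equation}
The negative log-density above is continuous and bounded below. Hence, when
$\mu_0$ has full support, MAP estimators of $\mu^{y_n}$ exist and are exactly the
minimizers of $J_n$ \cite[Theorem~1.1]{Lambley}. This identification only serves
to interpret the results: like \cite[Theorem~4.4]{Dunlop}, they are statements
about minimizers of $J_n$.

\section{Consistency of MAP estimators: a pathwise argument}

We prove the theorem first, and afterwards examine which of the objects in it can
be chosen independently of the noise.

\subsection{Small noise limit}

\begin{theorem}[Consistency]\label{thm:main}
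Suppose that $\ud\in E$, and choose any minimizer $u_n$ of $J_n$ for each $n$.
Then, almost surely,
\begin{enumerate}[(i)]
\item some subsequence of $(u_n)$ converges weakly in $E$;
\item the limit $u^*\in E$ of every weakly convergent subsequence satisfies
$\G(u^*)=\G(\ud)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $Z_n=n^2|y_n-\G(\ud)|^2_{\Gamma(\ud)}$. By \eqref{eq:data}, $Z_n$ has the
$\chi^2_d$ distribution, so $\Ex Z_n=d$. Thus $\Ex\liminf_n Z_n\le d$ by Fatou's
lemma, and $\Ex\sum_n Z_n/n^2<\infty$. Almost surely, therefore,
\begin{equation}\label{eq:noise}
\liminf_{n\to\infty}Z_n<\infty\qquad\text{and}\qquad Z_n/n^2\to0 .
\end{equation}
The second property says that $y_n\to\G(\ud)$. Fix a realization for which
\eqref{eq:noise} holds. The inequality $J_n(u_n)\le J_n(\ud)$ and \eqref{eq:det}
give
\begin{equation}\label{eq:key}
\|u_n\|_E^2+n^2|\G(u_n)-y_n|^2_{\Gamma(u_n)}\le K+Z_n,
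\qquad K:=\|\ud\|_E^2+\log\frac{\det\Gamma(\ud)}{\det\Gamma^a}.
\end{equation}
\begin{enumerate}[(i)]
\item By \eqref{eq:noise} and \eqref{eq:key}, a subsequence of $(u_n)$ is bounded
in the Hilbert space $E$, so a further subsequence converges weakly.
\item If $u_{n_k}\to u^*$ weakly in $E$, then $u_{n_k}\to u^*$ in $X$. Hence
$\G(u_{n_k})\to\G(u^*)$, and $\Gamma(u_{n_k})$ tends to the positive definite
matrix $\Gamma(u^*)$. Dividing \eqref{eq:key} by $n^2$, we obtain
\[
|\G(u^*)-\G(\ud)|^2_{\Gamma(u^*)}
=\lim_{k\to\infty}|\G(u_{n_k})-y_{n_k}|^2_{\Gamma(u_{n_k})}
\le\lim_{k\to\infty}\frac{K+Z_{n_k}}{n_k^2}=0.\qedhere
\]
\end{enumerate}
\end{proof}

\begin{remark}
The event \eqref{eq:noise} involves only the noise. It therefore serves for all
choices of minimizers at once, measurable or not. Moreover, the only property of
the noise used in the proof is $\sup_n\Ex Z_n<\infty$.
\end{remark}

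The next result is not needed for the theorem. It shows that the same comparison
recovers \cite[Corollary~4.5]{Dunlop}, on true states outside $E$, and does so
without passing to a subsequence. We prove it in the appendix.

\begin{proposition}\label{prop:data}
If $\ud$ lies in the closure of $E$ in $X$, and $u_n$ minimizes $J_n$ for each
$n$, then $\G(u_n)\to\G(\ud)$ almost surely.
\end{proposition}

\subsection{Dependence of the limit and the subsequence on the noise}

In Theorem~\ref{thm:main} both $u^*$ and the indices $n_k$ may vary with the
realization. When $u_n$ is an estimator in the usual sense, that is, a measurable
function of its data, a standard Borel--Cantelli argument gives one limit that
works for almost all realizations.

\begin{proposition}[A non-random limit]\label{prop:fixed}
In Theorem~\ref{thm:main}, suppose that each $u_n$ is a Borel function of $y_n$.
Then there is a non-random $u^*\in E$ with $\G(u^*)=\G(\ud)$ such that, almost
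surely, a subsequence of $(u_n)$ converges to $u^*$ weakly in $E$.
\end{proposition}

\begin{proof}
The ball $B=\{u\in E:\|u\|_E^2\le K+1\}$ is compact in $X$. Define a Borel
measure on $X$ by $m(A)=\sum_n\Pb(u_n\in A\cap B)$. By \eqref{eq:key} we have
$\Pb(u_n\in B)\ge\Pb(Z_1\le1)>0$, and so $m(B)=\infty$. Thus $B$ cannot be
covered by finitely many open sets of finite measure. By compactness, there is a
point $u^*\in B$ all of whose open neighbourhoods in $X$ have infinite measure.

The $u_n$ are independent. By the second Borel--Cantelli lemma, almost surely,
for every $k$ there are infinitely many $n$ with $u_n\in B$ and
$\|u_n-u^*\|_X<1/k$. This yields a subsequence that is bounded in $E$ and tends
to $u^*$ in $X$. Its only possible weak subsequential limit in $E$ is $u^*$, so
it converges weakly to $u^*$. Theorem~\ref{thm:main}(ii) gives
$\G(u^*)=\G(\ud)$.
\end{proof}

\begin{remark}
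Some condition on the choice of minimizers is necessary here. If $X=E=Y=\R$,
$\G(u)=u^2$ and $\ud=1$, then $J_n$ is even. We may therefore choose the
minimizers so that $\eta^a_1u_n\ge0$ for all $n$. By Theorem~\ref{thm:main}, their
only cluster point is then the sign of $\eta^a_1$.
\end{remark}

The indices, on the other hand, cannot in general be fixed in advance, even if
the limit is allowed to be random. The following example is in the spirit of
Hofinger's, described in \cite[Section~3.1]{GHR}, where specially constructed
noise makes regularized solutions jump between two exact solutions. Here the noise
is that of \eqref{eq:data}, and for $\gamma>0$ every hypothesis of
\cite[Theorem~4.4]{Dunlop} is satisfied.

\begin{proposition}[No non-random subsequence]\label{prop:counter}
Take $X=E=\R$, $\mu_0=N(0,1)$, $Y=\R^2$, $\Gamma^a=I$, $\Gamma^m=\gamma I$ with
$\gamma\ge0$, and
\[
\G(u)=\big(u^2-1,\;u(u^2-1)^2\big),\qquad \ud=1 .
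\]
For every choice of minimizers $u_n$ of $J_n$ and all non-random indices
$n_1<n_2<\cdots$, the sequence $(u_{n_k})$ almost surely fails to converge.
\end{proposition}

\begin{proof}
Since $\G(\ud)=0$, we have $y_n=(a_n,b_n)/n$, where all the $a_n$ and $b_n$ are
independent standard normal variables. The function $F_n=n^2J_n$ is
\[
F_n(u)=u^2+\frac{(n\G_1(u)-a_n)^2}{1+\gamma\G_1(u)^2}
+\frac{(n\G_2(u)-b_n)^2}{1+\gamma\G_2(u)^2}
+\sum_{j=1}^2\log\big(1+\gamma\G_j(u)^2\big).
\]
The functions $\G_1$, $\G_2$ and $\G_2'$ vanish at $\pm1$, so
$F_n'(\pm1)=\pm2(1-2na_n)$. Almost surely this is non-zero for every $n$, and
then $u_n\ne\pm1$. As $\G_1$ is even and $\G_2$ is odd,
\[
0\le F_n(-u_n)-F_n(u_n)=\frac{4n\,b_nu_n(u_n^2-1)^2}{1+\gamma\G_2(u_n)^2},
\]
and hence $b_nu_n\ge0$. Because the indices are non-random, $b_{n_k}$ almost
surely takes each sign infinitely often. The only possible limit of $(u_{n_k})$
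is therefore $0$. Theorem~\ref{thm:main}(ii) excludes this, since
$\G(0)=(-1,0)\ne\G(\ud)$.
\end{proof}

\begin{remark}
The proof in \cite{Dunlop}, following that of \cite[Theorem~4.1]{DLSV}, works with
non-random indices. Its last step passes from
$\Ex\langle u_{n_k},v\rangle_E\to\Ex\langle u^*,v\rangle_E$ for all $v\in E$ to
almost sure weak convergence along a further subsequence. For non-random indices
this implication fails, as a sequence of independent random signs shows, and by
Proposition~\ref{prop:counter} no other argument can produce such indices. The
theorem must therefore be read with a subsequence that depends on the noise. The
case $\gamma=0$ shows that the same is true of \cite[Theorem~4.4]{DLSV} and
\cite[Theorem~5.2(b)]{Lambley}.
\end{remark}

\section{Conclusions and future work}

Small noise consistency for the mixed Gaussian model follows from the inequality
\eqref{eq:key}: its first term produces cluster points, and its second identifies
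them. The multiplicative part of the noise adds nothing to the proof beyond the
continuity of $\Gamma$ and the lower bound \eqref{eq:det}. That bound comes from
the additive part of the noise. It would be interesting to know what survives
when $\Gamma^a=0$ and components of $\G$ may approach zero, since the logarithmic
term in \eqref{eq:J} then need not be bounded below.

\appendix
\section{Additional proof}

\begin{proof}[Proof of Proposition~\ref{prop:data}]
The derivation of \eqref{eq:noise} did not use $\ud\in E$, so we may fix a
realization with $y_n\to\G(\ud)$. Put
$\varepsilon_n=|\G(u_n)-y_n|^2_{\Gamma(u_n)}$. For each $v\in E$, minimality and
\eqref{eq:det} give
\[
\varepsilon_n\le J_n(v)-\frac1{n^2}\log\det\Gamma^a
\longrightarrow|\G(v)-\G(\ud)|^2_{\Gamma(v)}\qquad(n\to\infty).
\]
Letting $v\to\ud$ in $X$ shows that $\varepsilon_n\to0$. Now put
$r_n=|\G(u_n)-y_n|$. Since $(y_n)$ is bounded, there is a constant $C$, depending
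on the realization, such that
\[
\|\Gamma(u_n)\|_{\mathrm{op}}
\le\|\Gamma^a\|_{\mathrm{op}}+\|\Gamma^m\|_{\mathrm{op}}|\G(u_n)|^2
\le C(1+r_n^2).
\]
As $r_n^2\le\|\Gamma(u_n)\|_{\mathrm{op}}\,\varepsilon_n$, we obtain
$r_n^2/(1+r_n^2)\le C\varepsilon_n\to0$. Hence $r_n\to0$ and
$\G(u_n)\to\G(\ud)$.
\end{proof}

\end{document}
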